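# ON THE FAILURE OF THE GROUP RELAXATION, FOR EVERY GENERIC COST, ON A FAMILY OF NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

Let $A$ be an integer matrix with $m$ rows and rank $m$, such that $Ax=0$, $x\ge0$ holds only for $x=0$. Write $P1$ for the linear program

$$\text{maximize } cx,\qquad Ax=b,\quad x\ge0, \tag{1}$$

and $P2$ for the same program in integers. For a set $J$ of variables, let $P(J)$ be $P2$ without the conditions $x_j\ge0$, $j\in J$. When $P2$ is feasible, we say that $J$ *can be freed at* $b$ if $P(J)$ and $P2$ have the same optimal value. If $J$ can be freed, so can each of its subsets.

Gomory¹ showed that an optimal basis of $P1$ can be freed whenever $b$ lies far enough inside the cone of that basis. This turns $P2$ into a problem on a finite group. For the remaining $b$, Wolsey² proposed restoring some of the sign conditions. One would like to know what property of $A$ makes this unnecessary, or at least keeps the number of restored conditions small.

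The natural candidate is normality. The matrix $A$ is *normal* if $P2$ is feasible for every $b$ in the lattice generated by its columns for which $P1$ is feasible. Call $c$ *generic* if every feasible $P2$ has a unique optimal solution, as is the case for all $c$ outside finitely many hyperplanes. Hoşten and Thomas³ call the programs with matrix $A$ and generic cost $c$ a *Gomory family* if some basis can be freed at every feasible $b$. The basis need not be the optimal one for that $b$. They asked whether every normal matrix gives a Gomory family for at least one generic cost.

They proved this for $m\le3$, and for matrices with a regular triangulation in which the columns lying in each cell form a Hilbert basis of that cell. The latter class includes all matrices with a regular unimodular triangulation. Dueck, Hoşten, and Sturmfels⁴ proved it for normal matrices with $m+2$ columns. Ohsugi and Hibi⁵ found a normal matrix with no regular unimodular triangulation. That property forces a nontrivial group to occur, but it does not say that the group problem gives a wrong answer.

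We show that the answer to the question is negative. In fact there are normal matrices for which, whatever generic cost is chosen, some right-hand side needs almost every one of the sign conditions. The theorems are stated first and the proofs follow.

The matrices are vertex-edge incidence matrices of graphs $G_t$. The vertices of $G_t$ are of two kinds, *nodes* and *links*. The nodes are five *hubs*, six *relays*, and $t$ pairs of *terminals* $a_\kappa,a'_\kappa$, $\kappa=1,\dots,t$. The hubs are joined in a pentagon, and there are no other edges between nodes. A link *between* two nodes is a vertex adjacent to those two nodes and to nothing else. There are $t$ *inner* links between $a_\kappa$ and $a'_\kappa$, and there is one link between each terminal and each hub or relay. The two terminals with index $\kappa$, together with their links, form *block* $\kappa$.

The incidence matrix $A_t$ of $G_t$ has

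$$m=t^2+24t+11 \text{ rows}\qquad\text{and}\qquad 2t^2+44t+5\text{ columns}.$$

Its rank is $m$, because $G_t$ is connected and not bipartite. For this matrix $P2$ is an uncapacitated perfect $b$-matching problem. **We assume throughout that $t\ge61$**, so that $164t+5<164\sqrt m$.

**THEOREM 1.** *The matrix $A_t$ is normal. For every generic $c$ there is a right-hand side $b$, with $P2$ feasible, at which no basis can be freed. At this $b$, fewer than $164\sqrt m$ of the variables can be freed even singly. Removing the sign condition of any one of the other variables strictly increases the optimal value, possibly to infinity.*

Some assumption on $c$ is needed, since everything can be freed when $c=0$. For these matrices the order $\sqrt m$ is exact.

**THEOREM 2.** *For $A_t$ there is a generic $c$ such that some set of $t$ variables can be freed at every $b$ for which $P2$ is feasible.*

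Gomory's theorem confines the exceptional $b$ to bands of bounded width along finitely many hyperplanes. For $A_t$, no choice of generic cost or of bases reduces the order of magnitude of this exceptional set.

**THEOREM 3.** *Fix $A_t$ and a generic $c$. As $R\to\infty$, the number of $b$ with entries at most $R$ for which $P2$ is feasible and no basis can be freed lies between two positive constant multiples of $R^{m-1}$.*

There is also an algebraic form of the result. Let $I_t\subset K[X]$ be the toric ideal of $A_t$ over a field $K$, with one variable for each column. By normality and Hochster's theorem,⁶ $K[X]/I_t$ is Cohen–Macaulay, of depth $m$. Sturmfels asked whether every normal toric ideal has a monomial initial ideal that keeps this full depth (reference 7, Question 1.1). Here every term order loses nearly all of it when $t$ is large.

**THEOREM 4.** *For every term order in the given variables, $K[X]/\operatorname{in}(I_t)$ has an associated prime of dimension less than $\min(m,164\sqrt m)$. Its depth is therefore less than this number as well.*

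We begin the proofs with normality, writing $A$ for $A_t$. The columns of $A$ generate the lattice of integer vectors with even sum. A spanning tree, together with one edge closing an odd cycle, is a basis of this lattice. Multiplying by the inverse of that basis puts $A$ in the form $(A',I)$ used in reference 1, without changing the programs.

The first lemma is a case of the known odd cycle criterion.⁸ We include its proof. The use of a pentagon to meet the criterion comes from the example of Ohsugi and Hibi.⁵

**LEMMA 1.** *If $b$ is an integer vector with even sum and $Ax=b$ has a nonnegative real solution, then it has a nonnegative integer solution.*

*Proof:* Choose a nonnegative solution $x$ with as few noninteger components as possible, and call the corresponding edges fractional. Their columns are linearly independent, since otherwise we could move along a dependence until one of these components first became an integer. A vertex that meets a fractional edge meets at least two. Hence the fractional edges form vertex-disjoint cycles, and independence makes these cycles odd.

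Consecutive values on such a cycle have an integer sum, so each value is half an odd integer. The sum of all components of $x$ is an integer, so the number of cycles is even.

Suppose there are two cycles $C,C'$. Each contains a pentagon edge, because the rest of $G_t$ is bipartite. Any two disjoint edges of a pentagon are joined by a third. Thus there is an edge $pq$ with $p$ on $C$ and $q$ on $C'$. Starting at $p$, add $-\frac12,+\frac12,\dots,-\frac12$ to the successive edges of $C$. Do the same on $C'$, starting at $q$, and add $1$ to $pq$. The result is a nonnegative solution with fewer fractional edges, a contradiction. ∎

Now fix a generic $c$. To construct the right-hand side of Theorem 1 we need a way to compare paths in the graph.

Write $[j]$ for the unit vector of an edge $j$, and $e_p$ for the unit vector of a vertex $p$. If $w$ is a link between $p$ and $q$, the *step* from $p$ to $q$ through $w$ is the vector $[wp]-[wq]$. A *route* is a succession of steps through distinct nodes, and we identify it with the sum of its steps. A route $r$ from $p$ to $q$ satisfies

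$$Ar=e_p-e_q, \tag{2}$$

and $-r$ is a route from $q$ to $p$. Let $r^-$ denote the negative part of $r$, so that $r^-\ge0$ and $r+r^-\ge0$. When $p$ and $q$ are distinct hubs or relays, a route from $p$ to $q$ goes *through block* $\kappa$ if its intermediate nodes are one or both of the terminals of that block.

There are 60 ordered pairs $(p,q)$ consisting of a hub and a relay, in either order. Take these pairs one at a time. Among all routes from $p$ to $q$ through blocks not yet set aside, choose a route $r(p,q)$ that maximizes $cr$, and set its block aside. Call the $t-60$ blocks left at the end *ordinary*. The 60 chosen routes go through different blocks, and for each of the 60 pairs

$$cr\le c\,r(p,q)\quad\text{for every route $r$ from $p$ to $q$ through an ordinary block.} \tag{3}$$

**LEMMA 2.** *If $r$ is a route from a hub $p$ to another hub $q$ through an ordinary block, then for every relay $o$,*

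$$cr\le c\,r(p,o)+c\,r(o,q).$$

*Proof:* Let $a$ be the last terminal on $r$. Replacing the last step of $r$ by the step from $a$ to $o$ gives a route $r'$ from $p$ to $o$. Let $r''$ be the route from $o$ to $a$ to $q$. The two steps between $a$ and $o$ cancel, so $r=r'+r''$. Now apply (3) to $r'$ and $r''$. ∎

Each relay $o$ assigns to each pentagon edge $pq$ the number

$$\lambda_o(pq)=c_{pq}+c\,r(o,p)+c\,r(o,q).$$

For each relay choose a pentagon edge on which this number is least. There are six relays and five edges, so two different relays $o,o'$ choose the same edge $ik$. Let $u$ be the other neighbor of $i$ on the pentagon, and $v$ the other neighbor of $k$. The four hubs $u,i,k,v$ are distinct, and the only edges among them are $ui$, $ik$, $kv$. The inequalities $\lambda_o(iu)\ge\lambda_o(ik)$ and $\lambda_{o'}(kv)\ge\lambda_{o'}(ik)$ read

$$\begin{aligned}
c_{iu}-c_{ik}+c\,r(o,u)-c\,r(o,k)&\ge0,\\
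c_{kv}-c_{ik}+c\,r(o',v)-c\,r(o',i)&\ge0.
\end{aligned} \tag{4}$$

Form the routes

$$S=r(i,o)+r(o,u),\qquad S'=r(k,o')+r(o',v),$$

from $i$ to $u$ and from $k$ to $v$. They have no vertex in common, since their four parts go through four different blocks.

For each ordinary block $\kappa$, let $h_\kappa$ be the sum of the unit vectors of four edges: the two edges at the link between $i$ and $a_\kappa$, and the two edges at the link between $k$ and $a'_\kappa$. Put

$$x=[ik]+S^-+(S')^-+\sum_{\kappa\text{ ordinary}}h_\kappa,\qquad b=Ax. \tag{5}$$

**LEMMA 3.** *The vector $x$ is the only feasible solution of $P2$ at this $b$.*

*Proof:* Let $T$ be the tree formed by the path of $S$ and the two-edge paths from $i$ to the ordinary terminals $a_\kappa$. Let $T'$ be the tree formed by the path of $S'$ and the two-edge paths from $k$ to the ordinary terminals $a'_\kappa$. These trees are vertex-disjoint, and $b$ vanishes at every vertex outside them.

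Every link in either tree has both of its edges in that tree. A feasible solution $x'$ can therefore use only the edges of the two trees and the edges $ui,ik,kv$.

Add the equations at the nodes of $T$, and subtract those at the links of $T$. The edges of $T$ cancel, and the right-hand side can be read off from the solution $x$. Doing the same for $T'$, we obtain

$$2x'_{ui}+x'_{ik}=1,\qquad 2x'_{kv}+x'_{ik}=1.$$

In nonnegative integers this forces $x'_{ik}=1$ and $x'_{ui}=x'_{kv}=0$. Hence $x'-x$ is supported on a forest. The columns of a forest are linearly independent, so $x'=x$. ∎

In particular $x$ is optimal. We next show that this optimality depends on the sign condition of every edge at every inner link of an ordinary block.

Let $w$ be an inner link of an ordinary block $\kappa$, and first take $j=wa_\kappa$. Let $r$ be the route from $k$ to $a'_\kappa$, then through $w$ to $a_\kappa$, and then to $i$. Set

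$$z=[iu]-[ik]+r+S. \tag{6}$$

By (2),

$$Az=(e_u-e_k)+(e_k-e_i)+(e_i-e_u)=0.$$

All negative components of $z$ equal $-1$. They occur at $ik$, on the support of $S^-$, at two edges of $h_\kappa$, and at $j$. It follows from (5) that

$$x+[j]+z\ge0.$$

Lemma 2, applied to the route $-r$ from $i$ to $k$, gives $cr\ge-c\,r(i,o)-c\,r(o,k)$. By the first inequality of (4),

$$cz\ \ge\ c_{iu}-c_{ik}+c\,r(o,u)-c\,r(o,k)\ \ge\ 0. \tag{7}$$

Thus $x+[j]$ and $x+[j]+z$ are different feasible solutions of $P2$ at $b+A[j]$, and the second is at least as good as the first. Since $c$ is generic, the first is not optimal. Let $y$ be the optimum there. Then $y-[j]$ is feasible for $P(\{j\})$ at $b$, and

$$c(y-[j])>cx.$$

So $j$ cannot be freed at $b$.

For $j=wa'_\kappa$, use instead

$$z=[kv]-[ik]-r+S'.$$

Again $Az=0$ and $x+[j]+z\ge0$. Lemma 2, applied to $r$ and the relay $o'$, together with the second inequality of (4), gives $cz\ge0$. The same conclusion follows.

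We have found $2t(t-60)$ variables that cannot be freed. The number of other variables is

$$2t^2+44t+5-2t(t-60)=164t+5<164\sqrt m.$$

A basis must contain an edge at every vertex, and in particular at an inner link of an ordinary block. Hence no basis can be freed at $b$. Together with Lemma 1, this proves Theorem 1.

For Theorem 2, let $w_1,\dots,w_t$ be the inner links of block 1, and put $f_s=w_sa_1$ and $f'_s=w_sa'_1$. Number all the edges so that $f_1,\dots,f_t$ come first, in this order.

We use the Graver basis of $A$ (reference 9, chapters 4 and 7). This is a finite set of nonzero integer solutions of $Az=0$ such that every nonzero integer solution is a sum of members of the set, without cancellation in any component. Give the edge numbered $j$ the cost $M^{-j}$. Take $M$ so large that, for every member $z$ of the Graver basis, $cz$ has the sign of the first nonzero component of $z$. Decomposing the difference of two feasible solutions shows that the lexicographically largest feasible solution of $P2$ is its unique optimum. So this $c$ is generic.

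Let $y$ be the optimum at any feasible right-hand side. Let $l$ be the first index with $y_{f'_l}>0$, or $l=t+1$ if there is none. For $s>l$ we have $y_{f_s}=0$, since otherwise adding $[f_l]-[f'_l]-[f_s]+[f'_s]$ would improve $y$. We claim that

$$J=\{f_s:s<l\}\cup\{f'_s:s\ge l\}$$

can be freed.

If not, decomposing the difference between a better solution of $P(J)$ and $y$ gives a member $z$ of the Graver basis with $cz>0$ and $y+z\ge0$ outside $J$. The equation at $w_s$ gives $z_{f'_s}=-z_{f_s}$.

For $s<l$, we have $y_{f'_s}=0$ and $f'_s\notin J$, so $z_{f_s}\le0$. The first nonzero component of $z$ is positive, so these components all vanish, and $z_{f_l}\ge0$ if $l\le t$. For $s>l$, we have $y_{f_s}=0$ and $f_s\notin J$, so $z_{f_s}\ge0$.

Put $Z=\sum_s z_{f_s}$. If $Z=0$, then $z$ vanishes on $J$, and $y+z$ is a better solution of $P2$. This is impossible, so $Z\ge1$. Define $y'$ to equal $y+[f_l]-[f'_l]$ on the $2t$ edges $f_s,f'_s$, and to equal $y+z/Z$ on all other edges. Then $y'\ge0$ and $Ay'=Ay$.

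The components of $y'$ on those $2t$ edges are integers. Keep them fixed, and apply Lemma 1 to the remaining right-hand side. This produces an integer solution lexicographically larger than $y$, a contradiction. Theorem 2 is proved.

The last two theorems follow from Theorem 1 and the known structure of the set of optimal solutions. Let $c$ be any generic cost. Call a nonnegative integer vector $y$ *optimal* if it solves $P2$ at $Ay$, and write $\mathbb N^J$ for the nonnegative integer vectors supported on $J$. For optimal $y$,

$$J\text{ can be freed at }Ay\quad\Longleftrightarrow\quad\text{every point of }y+\mathbb N^J\text{ is optimal}. \tag{8}$$

Indeed, a solution better than $y+p$, with $p\in\mathbb N^J$, becomes a solution of $P(J)$ better than $y$ when $p$ is subtracted. Conversely, a better solution of $P(J)$ becomes nonnegative when a suitable $p$ is added. When the conditions in (8) hold, the columns in $J$ are linearly independent, because different optimal vectors have different right-hand sides.

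The maximal sets of the form $y+\mathbb N^J$ that consist of optimal vectors are called *standard pairs*. There are finitely many, and every set of optimal vectors of this form lies in one of them.³ The chain theorem of Hoşten and Thomas (reference 10, Theorem 3.1) says that if a standard pair has index set $J$ with $|J|<m$, then another has an index set $J'\supset J$ with $|J'|=|J|+1$.

Take a standard pair containing the vector $x$ of (5). By (8) and Theorem 1, its index set $J_0$ satisfies

$$|J_0|<\min(m,164\sqrt m). \tag{9}$$

By the chain theorem there is then a standard pair $y+\mathbb N^J$ with $|J|=m-1$. Let $L$ bound the components of the initial points of all standard pairs, and take $p\in\mathbb N^J$ with $p_j>L$ for every $j\in J$.

Suppose that a basis $B$ could be freed at $A(y+p)$. By (8), $y+p$ would lie in a standard pair $y'+\mathbb N^B$. The choice of $L$ forces $J\subset B$. Then $y$ agrees with $y'$ outside $B$. Since every nonnegative integer vector below an optimal vector is optimal, $y+\mathbb N^B$ consists of optimal vectors. This contradicts the maximality of $y+\mathbb N^J$.

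Different $p$ give different right-hand sides, so the lower bound of Theorem 3 follows. For the upper bound, Theorem 1 of reference 1 shows that every exceptional $b$ lies within a fixed distance of the boundary of one of finitely many basis cones. There are $O(R^{m-1})$ such $b$ with entries between $0$ and $R$.

For Theorem 4, the exponents of the monomials outside $\operatorname{in}(I_t)$ are the optimal vectors for some generic $c$ (reference 9, chapters 1 and 5). A standard pair with index set $J$ gives the associated prime $(X_j:j\notin J)$, of dimension $|J|$ (reference 11; see also reference 7, Theorem 2.2). Depth is at most the dimension of any associated prime, so (9) proves the theorem.

We close with the scope of these results. They concern the right-hand sides excluded by Gomory's asymptotic theorem. They show that normality, even with a free choice of generic cost, does not allow any fixed positive fraction of the sign conditions to be dropped at all of those right-hand sides. Theorem 2 establishes that $\sqrt m$ is the correct order only for the matrices $A_t$. Whether other normal matrices force a smaller order, or even a bound independent of $m$, is not settled here.

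---

¹ Gomory, R. E., "On the relation between integer and noninteger solutions to linear programs," *Proc. Nat. Acad. Sci. USA*, **53** (1965), 260–265.

² Wolsey, L. A., "Extensions of the group theoretic approach in integer programming," *Management Sci.*, **18** (1971), 74–83.

³ Hoşten, S., and R. R. Thomas, "Gomory integer programs," *Math. Program.*, **96** (2003), 271–292; arXiv:math/0106031.

⁴ Dueck, P., S. Hoşten, and B. Sturmfels, "Normal toric ideals of low codimension," *J. Pure Appl. Algebra*, **213** (2009); arXiv:0801.3826.

⁵ Ohsugi, H., and T. Hibi, "A normal (0,1)-polytope none of whose regular triangulations is unimodular," *Discrete Comput. Geom.*, **21** (1999), 201–204.

⁶ Hochster, M., "Rings of invariants of tori, Cohen–Macaulay rings generated by monomials, and polytopes," *Ann. of Math.*, **96** (1972), 318–337.

⁷ O'Shea, E., and R. R. Thomas, "Toric initial ideals of Δ-normal configurations: Cohen–Macaulayness and degree bounds," *J. Algebraic Combin.*, **21** (2005); arXiv:math/0308109.

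⁸ Fulkerson, D. R., A. J. Hoffman, and M. H. McAndrew, "Some properties of graphs with multiple edges," *Canad. J. Math.*, **17** (1965), 166–177; Ohsugi, H., and T. Hibi, "Normal polytopes arising from finite graphs," *J. Algebra*, **207** (1998), 409–426; Simis, A., W. V. Vasconcelos, and R. H. Villarreal, "The integral closure of subrings associated to graphs," *J. Algebra*, **199** (1998), 281–289.

⁹ Sturmfels, B., *Gröbner Bases and Convex Polytopes* (Providence: American Mathematical Society, 1996).

¹⁰ Hoşten, S., and R. R. Thomas, "The associated primes of initial ideals of lattice ideals," *Math. Res. Lett.*, **6** (1999), 83–97.

¹¹ Sturmfels, B., N. V. Trung, and W. Vogel, "Bounds on degrees of projective schemes," *Math. Ann.*, **302** (1995), 417–432.
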